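\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage{amsthm,amsmath,amssymb,enumerate,dsfont}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathsf{A}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\numberwithin{equation}{section}

\begin{document}

\title{Order-Sensitivity of Scoring Functions\\ via Score Differences}
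\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
Fissler and Ziegel determined when order-sensitive scoring functions exist, and what form they take, for ratios of expectations, quantiles, expectiles and the pair (mean, variance). They also gave a sufficient condition for the pair (Value at Risk, Expected Shortfall). We give short, self-contained proofs of this classification under the same or weaker assumptions. The main device is that differences of expected scores are affine in the distribution and sum to zero around a triangle of forecasts. This settles metrical order-sensitivity without differentiating the score, and gives uniqueness in every dimension and for every norm. The other cases reduce to an integral around a rectangle, the sign of a cubic polynomial, and a product of two increasing functions.
\end{abstract}

\section{Introduction}

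Forecasts are rarely correct, so most forecast comparisons are comparisons between two errors. A score that singles out the correct forecast need not prefer the smaller error to the larger one. It is therefore natural to ask which scores do.

We work in the framework of \citet{Gneiting2011}. Its ingredients are
\begin{enumerate}[(a)]
\item a class $\F$ of probability distributions on an observation domain $\O$;
\item a functional $T\colon\F\to\A$ with values in an action domain $\A\subseteq\R^k$;
\item a \emph{scoring function} $S\colon\A\times\O\to\R$, where each $S(x,\cdot)$ is $\F$-integrable, that is, integrable under every $F\in\F$.
\end{enumerate}
A bar denotes expectation, as in $\bar S(x,F)=\E_F S(x,Y)$.

\begin{defn}[Consistency and equivalence]
We call $S$ \emph{consistent} for $T$ if $T(F)$ minimizes $\bar S(\cdot,F)$ for every $F\in\F$, and \emph{strictly consistent} if it is always the only minimizer. The scoring functions \emph{equivalent} to $S$ are the functions $cS(x,y)+a(y)$ with $c>0$ and $\F$-integrable $a$.
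\end{defn}

Order-sensitivity asks in addition that the expected score decrease as the forecast approaches $T(F)$. For $k=1$ this follows from strict consistency under mild conditions \citep{Nau1985,BelliniBignozzi2015}. For $k\ge2$ one has to say what `approaching' means. \citet{Lambert2008} compared forecasts component by component and linked this to additive scores. \citet{Friedman1983} and \citet{Nau1985} used a metric for probabilistic forecasts, and \citet{Savage1971} characterized the squared loss for the mean by symmetry.

\citet{FZ}, henceforth FZ, studied three notions of order-sensitivity systematically. Their main result is a classification, stated as a series of propositions.\footnote{`FZ 3.7' means statement 3.7 in the arXiv version of November 2017. The only statement labelled a theorem there, FZ 2.10, is a side application of \citet[Theorem 5.7]{Vaart1998}, and its proof is one line. If the empirical and expected scores differ by at most $\eta_n$ uniformly on $\A$, an empirical minimizer $\hat x_n$ satisfies $\bar S(\hat x_n,F)-\bar S(T(F),F)\le2\eta_n$. By the definition of self-calibration, $\eta_n\to0$ in probability then gives $\hat x_n\to T(F)$ in probability.}
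Subject to regularity conditions, it says the following.
\begin{enumerate}[(i)]
\item For ratios of expectations with a common denominator, strictly componentwise order-sensitive scores are additively separable (FZ 3.7).
\item For $k=1$, strictly metrically order-sensitive scores are unique up to equivalence (FZ 3.9). For ratios of expectations they are weighted squared losses, and among the $\ell^r$-norms with $r<\infty$ only the Euclidean one is possible (FZ 3.11, 3.12). For quantiles, and for expectiles other than the mean, there are none (FZ 3.13, 3.17).
\item For (mean, variance), order-sensitivity on line segments is equivalent to one equation and one inequality for the Hessian of a convex function (FZ 3.21).
\item For (Value at Risk, Expected Shortfall), a single inequality is sufficient for order-sensitivity on line segments (FZ 3.23).
\end{enumerate}
The original proofs of (i)--(iii), which are the only ones we know of, rest on Osband's principle \citep{Osband1985} and on its second-order and integrated forms in \citet{FZ2016,FZ2021}. The metrical case then takes a separate analytic argument for each functional.

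This article proves (i)--(iv) from the definitions. No characterization of consistent scores is imported. The table lists what each proof no longer needs.
\begin{center}\small
\begin{tabular}{llp{8.3cm}}
\hline
FZ & Here & No longer needed\\ \hline
3.7 & Proposition \ref{prop:sum} & second derivatives; the description of all consistent scores\\
3.9 & Proposition \ref{prop:unique} & smoothness; identifiability; the restriction to $k=1$\\
3.11, 3.12 & Proposition \ref{prop:ratio} & smoothness; the reduction to separable scores; $r<\infty$\\
3.13 & Proposition \ref{prop:quantile} & smoothness; a separate argument for the median\\
3.17 & Proposition \ref{prop:expectile} & three derivatives of the expected score\\
3.21 & Proposition \ref{prop:mv} & the second-order and integrated Osband principle\\
3.23 & Proposition \ref{prop:es} & densities; estimates depending on the sign of the direction\\ \hline
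\end{tabular}
\end{center}
Section \ref{sec:affine} contains the linear algebra, and Section \ref{sec:os} gives the precise statements with their proofs. Section \ref{sec:equi} adds some consequences for equivariance, on which the classification does not depend.

\section{Affine properties of expected scores}\label{sec:affine}

\subsection{Ties}

A map on a convex class $\F$ is \emph{affine} if it respects mixtures. The score differences
\[
D_{xz}(F)=\bar S(x,F)-\bar S(z,F),\qquad x,z\in\A,
\]
are affine and satisfy
\begin{equation}\label{eq:triangle}
D_{xz}+D_{zw}+D_{wx}=0.
\end{equation}
We write $D^*_{xz}$ for the differences of a second score $S^*$.

The following lemma is standard. Applied to the gradient of an expected score, it is the linear algebra behind Osband's principle \citep[Theorem 3.2]{FZ2016}. Much of the saving in this article comes from applying it to $D_{xz}$ instead.

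\begin{lem}\label{lem:linear}
Let $\F$ be convex, and let $W\colon\F\to\R^n$ and $D\colon\F\to\R$ be affine, with $0\in\interior(W(\F))$. If $D$ vanishes wherever $W$ does, then $D=h^\top W$ for some $h\in\R^n$.
\end{lem}

For $n=1$, the condition on $W$ says that it takes both signs.

\begin{proof}
By convexity, each vector in the linear span $L$ of the range of $(W,D)$ has the form $a\,(W,D)(F)-b\,(W,D)(G)$ with $a,b\ge0$. Suppose that $aW(F)=bW(G)$. Choose $c>0$ and $H\in\F$ with $cW(H)=-aW(F)$. The mixtures $(aF+cH)/(a+c)$ and $(bG+cH)/(b+c)$ are zeros of $W$, hence of $D$. So $aD(F)=-cD(H)=bD(G)$, and $L$ is the graph of a linear form.
\end{proof}

The next result says that a strictly consistent score is determined by its ties. The idea of comparing pairwise multipliers on triples of actions comes from decision and game theory \citep{GilboaSchmeidler2003,MorrisUi2004}, where it is used under diversity or genericity assumptions. Here strict consistency takes their place.

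\begin{prop}\label{prop:ties}
Let $\F$ be convex, $T\colon\F\to\A$ surjective, and $S,S^*$ strictly consistent for $T$. If $D_{xz}(F)=0$ always implies $D^*_{xz}(F)=0$, then there is a $c>0$ such that $D^*_{xz}=cD_{xz}$ for all $x,z\in\A$.
\end{prop}

\begin{proof}
For $x\ne z$, both $D_{xz}$ and $D^*_{xz}$ are negative on $T^{-1}(x)$ and positive on $T^{-1}(z)$. By Lemma \ref{lem:linear}, $D^*_{xz}=c_{xz}D_{xz}$ with $c_{xz}=c_{zx}>0$. For distinct $x,z,w$, identity \eqref{eq:triangle} for $S^*$ becomes
\[
(c_{xz}-c_{wx})\bar S(x,\cdot)+(c_{zw}-c_{xz})\bar S(z,\cdot)+(c_{wx}-c_{zw})\bar S(w,\cdot)=0.
\]
The coefficients sum to zero. Unless they all vanish, one of the three functions is a convex combination of the other two. This is impossible, since each is strictly the smallest of the three at some $F$. So pairs with a common point have the same multiplier, and hence all pairs do.
\end{proof}

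\subsection{From expected scores to scores}

Statements about $S$ itself, rather than $\bar S$, need two further conditions. Let $\O\subseteq\R^d$.
\begin{itemize}
\item \emph{Assumption (F1)}: each point mass $\delta_y$, $y\in\O$, is the weak limit of distributions $F_n\in\F$ supported in a common compact subset of $\O$.
\item A function $U$ on $\A\times\O$ is \emph{regular} if $U(x,\cdot)$ is locally bounded for all $x$, and is continuous at $y$ for Lebesgue almost all $(x,y)$.
\end{itemize}
Neither adds to the hypotheses of FZ. Regularity of the score and of the identification function is their Assumption (VS1), together with the local boundedness convention of \citet[Definitions 2.1 and 2.3]{FZ2016}. Likewise, convexity of $\F$ is part of their Assumption (V1); see the footnote to FZ 3.7.

\begin{lem}\label{lem:pointwise}
Assume (F1). Let $U\colon\A\times\O\to\R$ be regular and $\F$-integrable, and let $B\subseteq\A$ with $\A\setminus B$ a null set. If every $\bar U(\cdot,F)$ is constant on $B$, then $U(x,y)=a(y)$ almost everywhere for some $\F$-integrable $a$.
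\end{lem}

\begin{proof}
We may assume that $B$ is not null. By Fubini's theorem there is a $z\in B$ such that $a=U(z,\cdot)$ is continuous almost everywhere. For almost all $(x,y)$, the function $U(x,\cdot)-a$ is locally bounded, is continuous at $y$, and has mean zero under every $F\in\F$. Let $F_n\to\delta_y$ as in (F1).
\end{proof}

\section{Order-sensitivity}\label{sec:os}

\subsection{The three notions}

\begin{defn}[Order-sensitivity]
Consider the inequality $\bar S(x,F)\le\bar S(z,F)$ for $x,z\in\A$ and $F\in\F$, and put $t=T(F)$. The scoring function $S$ is
\begin{enumerate}[(a)]
\item \emph{componentwise order-sensitive} if it holds whenever each $x_j$ lies in the closed interval between $t_j$ and $z_j$;
\item \emph{metrically order-sensitive} for a norm $\|\cdot\|$ if it holds whenever $\|x-t\|\le\|z-t\|$;
\item \emph{order-sensitive on line segments} if it holds whenever $x$ lies on the segment $[t,z]$.
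\end{enumerate}
The \emph{strict} versions also require strict inequality when $x\ne z$ in (a) and (c), and when $\|x-t\|<\|z-t\|$ in (b).
\end{defn}

Each (strict) notion implies (strict) consistency and is preserved under equivalence.

A \emph{ratio of expectations} is a functional $T(F)=\bar p(F)/\bar q(F)$, where $p\colon\O\to\R^k$ and $q\colon\O\to\R$ are $\F$-integrable and $\bar q>0$ on $\F$. It maps the mixtures of $F$ and $G$ onto the segment $[T(F),T(G)]$. Hence it maps convex classes onto convex sets.

\subsection{Componentwise order-sensitivity}

\begin{prop}\label{prop:sum}
Let $\F$ be convex and $T\colon\F\to\A$ a surjective ratio of expectations with $\interior(\A)\neq\emptyset$. Let $S$ be strictly componentwise order-sensitive, with every $\bar S(\cdot,F)$ continuously differentiable on $\interior(\A)$. Then there are strictly consistent scoring functions $S_j$ for $T_j\colon\F\to\A_j=T_j(\F)$ such that $\bar S(x,F)-\sum_j\bar S_j(x_j,F)$ does not depend on $x\in\interior(\A)$.

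If (F1) holds and $S$ and $V(x,y)=q(y)x-p(y)$ are regular, the $S_j$ can be chosen such that
\[
S(x,y)=\sum_{j=1}^kS_j(x_j,y)\qquad\text{almost everywhere.}
\]
\end{prop}

\begin{proof}
Let $x\in\interior(\A)$ and write $t=T(F)$. If $t_j=x_j$, then $s\mapsto\bar S(x+se_j,F)$ is minimal at $0$, so $\partial_j\bar S(x,F)=0$. Lemma \ref{lem:linear} with $W=x_j\bar q-\bar p_j$ gives
\begin{equation}\label{eq:partial}
\partial_j\bar S(x,F)=h_j(x)\,\bar q(F)\,(x_j-t_j)\qquad\text{for all }F\in\F.
\end{equation}
Taking $F$ with $t_j\neq x_j$ shows that $h_j$ is continuous at $x$.

Let $l\ne j$, and let $\Delta(F)$ be the alternating sum of $\bar S(\cdot,F)$ over the corners of a small rectangle $x+[0,a]e_j+[0,b]e_l$. Integration along the two sides parallel to $e_j$ yields
\[
\frac{\Delta(F)}{\bar q(F)}=\int_0^a\big(h_j(x+be_l+se_j)-h_j(x+se_j)\big)(x_j+s-t_j)\dint s.
\]
Integration along the other two sides shows that the same quantity depends on $F$ only through $t_l$. Since $t$ takes all values in an open set, the coefficient of $t_j$ above is zero. Dividing it by $a$ and letting $a\to0$ gives $h_j(x+be_l)=h_j(x)$. The sections of $\interior(\A)$ with fixed $x_j$ are convex, so $h_j$ is a function of $x_j\in\interior(\A_j)$ alone. By \eqref{eq:partial} and strict order-sensitivity, it is non-negative and vanishes on no open interval.

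Fix $z\in\interior(\A)$ and put
\[
S_j(x_j,y)=\int_{z_j}^{x_j}h_j(s)\big(q(y)s-p_j(y)\big)\dint s.
\]
Then $\bar S(\cdot,F)$ and $\sum_j\bar S_j(\cdot,F)$ have the same gradient on $\interior(\A)$. The integral also converges if $x\in\A$ and $x_j$ is an endpoint of $\A_j$. Indeed, for $T(F)=z$ and $w\in[z,x)$, the terms $\bar S_l(w_l,F)$ are non-negative with sum $D_{wz}(F)\le D_{xz}(F)$, so $h_j$ is integrable up to $x_j$. Each $S_j$ is strictly consistent, because
\[
\bar S_j(x_j,F)-\bar S_j(t_j,F)=\bar q(F)\int_{t_j}^{x_j}h_j(s)(s-t_j)\dint s>0\qquad\text{for }x_j\ne t_j.
\]

If $V$ is regular, then $p$ and $q$ are locally bounded and continuous almost everywhere. For the last claim, apply Lemma \ref{lem:pointwise} to $S-\sum_jS_j$ with $B=\interior(\A)$, and add the resulting function of $y$ to $S_1$.
\end{proof}

\subsection{Metrical order-sensitivity}

Nothing in this subsection requires the expected score to be smooth, or even continuous.

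\begin{prop}\label{prop:unique}
Let $\F$ be convex and $T\colon\F\to\A\subseteq\R^k$ surjective. If $S$ and $S^*$ are strictly metrically order-sensitive for the same norm, then $D^*_{xz}=cD_{xz}$ for some $c>0$ and all $x,z\in\A$. If (F1) holds and both scores are regular, they are equivalent almost everywhere.
\end{prop}

\begin{proof}
Under either score, $x$ and $z$ tie exactly when they are equidistant from $T(F)$. Apply Proposition \ref{prop:ties}, and then Lemma \ref{lem:pointwise} to $S^*-cS$.
\end{proof}

For $k=1$, identity \eqref{eq:triangle} also gives an obstruction to existence, which will cover both quantiles and expectiles.

\begin{lem}\label{lem:rank}
Let $\F$ be convex, and let $T$ map $\F$ onto an interval $\A\subseteq\R$ with non-empty interior. Let $V\colon\A\times\O\to\R$ be $\F$-integrable with $\sgn\bar V(x,F)=\sgn(x-T(F))$ for all $x$ and $F$. If some strictly consistent scoring function is metrically order-sensitive, then the functions $\bar V(\cdot,F)$, $F\in\F$, span a space of dimension at most two on $\interior(\A)$.
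\end{lem}

\begin{proof}
Put $v_a=\bar V(a,\cdot)$ for $a\in\interior(\A)$. Each $v_a$ takes both signs. Any two of them have different zero sets, and so are linearly independent. If $x\ne z$ have midpoint $a$, they tie whenever $T(F)=a$. By Lemma \ref{lem:linear} and strict consistency, $D_{xz}$ is then a non-zero multiple of $v_a$.

Every interior point has an open neighbourhood $I$ with $I+I-I\subseteq\A$. Three distinct points $a,b,c\in I$ are the pairwise midpoints of the distinct points $a+b-c$, $a-b+c$ and $-a+b+c$. So \eqref{eq:triangle} is a non-trivial linear relation between $v_a,v_b,v_c$, and $\{v_a\colon a\in I\}$ spans a plane. Overlapping neighbourhoods give the same plane. By connectedness all $v_a$ lie in one plane, with basis $u_1,u_2$, say. Thus $\bar V(a,F)=\beta_1(a)u_1(F)+\beta_2(a)u_2(F)$, and every $\bar V(\cdot,F)$ lies in the span of $\beta_1$ and $\beta_2$.
\end{proof}

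\subsubsection{Ratios of expectations}

Part (ii) below uses the classical idea that convex bisectors single out Euclidean norms; see \citet{Day1947}. For $\ell^r$-norms one bisector is enough.

\begin{prop}\label{prop:ratio}
Let $\F$ be convex and $T\colon\F\to\A\subseteq\R^k$ a surjective ratio of expectations with $\interior(\A)\ne\emptyset$.
\begin{enumerate}[(i)]
\item The score $S(x,y)=\frac12q(y)\|x\|_2^2-p(y)^\top x$ is strictly metrically order-sensitive for the $\ell^2$-norm. If (F1) holds and $V(x,y)=q(y)x-p(y)$ is regular, every regular score with this property is equivalent to $S$ almost everywhere.
\item If $k\ge2$ and $r\in[1,\infty]\setminus\{2\}$, no scoring function is strictly metrically order-sensitive for the $\ell^r$-norm.
\end{enumerate}
\end{prop}

\begin{proof}
(i) With $t=T(F)$ we have $\bar S(x,F)=\frac12\bar q(F)\big(\|x-t\|_2^2-\|t\|_2^2\big)$. Since $S$ is regular when $V$ is, uniqueness follows from Proposition \ref{prop:unique}.

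(ii) Suppose there is such a score. The points of $\A$ equidistant from $x,z\in\A$ form the set $T(\{D_{xz}=0\})$, which is convex. Take an interior point of $\A$ as the origin, and work in the plane of the first two coordinates with a sufficiently small unit of length. The points $x=(3,4)$ and $z=(-5,0)$ both have distance $\|(2,6)\|_r$ from $(1,-2)$, and both have distance $\|(4,2)\|_r$ from $(-1,2)$. So they are equidistant from the origin, that is, $\|(3,4)\|_r=5$. This fails for $r=\infty$. For finite $r$ it forces $r=2$, since $(3/5)^r+(4/5)^r$ is strictly decreasing.
\end{proof}

\subsubsection{Quantiles}

\begin{prop}\label{prop:quantile}
Let $\alpha\in(0,1)$, and let $\F$ be a convex class of distribution functions on $\R$ with unique $\alpha$-quantiles $T(F)$ satisfying $F(T(F))=\alpha$. If $\F$ contains all translates of some $F_0$, then no scoring function is strictly metrically order-sensitive for $T$.
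\end{prop}

\begin{proof}
Otherwise Lemma \ref{lem:rank} applies with $\A=\R$ and $\bar V(x,F)=F(x)-\alpha$. Hence every $3\times3$ matrix $\big(F_0(x_i-\lambda_j)-\alpha\big)_{i,j}$ is singular. Take $x_i=2iN$ and $\lambda_j=(2j-1)N$. As $N\to\infty$, the matrix tends to $\big(\one\{i\ge j\}-\alpha\big)_{i,j}$, whose determinant is $1-\alpha\neq0$.
\end{proof}

\subsubsection{Expectiles}

For $F$ with finite mean, the $\tau$-expectile $T(F)$ is the zero of $\bar V(\cdot,F)$, where $V(x,y)=|\one\{y\le x\}-\tau|(x-y)$. By Fubini's theorem,
\begin{equation}\label{eq:expectile}
\bar V(x,F)=\int_{T(F)}^x\big(\tau+(1-2\tau)F(s)\big)\dint s,
\end{equation}
and the integrand is positive.

\begin{prop}\label{prop:expectile}
Let $\tau\in(0,1)\setminus\{1/2\}$, let $\F$ be convex, and let the $\tau$-expectile $T\colon\F\to\A$ be surjective with $\interior(\A)\ne\emptyset$. Suppose that $F_1,F_2\in\F$ have the same expectile $t$ and are differentiable at $t$, with $F_1(t)=F_2(t)$ and $F_1'(t)\ne F_2'(t)$. Then no strictly consistent scoring function for $T$ is metrically order-sensitive.
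\end{prop}

\begin{proof}
The set $\A$ is an interval: if $T(F)<x<T(G)$, then $\bar V(x,\cdot)$ vanishes at a mixture of $F$ and $G$. Suppose there is such a score. By Lemma \ref{lem:rank} and continuity, the functions $\bar V(\cdot,F)$ span a space of dimension at most two on $\A$. They do not all vanish at $t$, so those that do are proportional. Thus $\bar V(\cdot,F_1)=c\,\bar V(\cdot,F_2)$ on $\A$, and comparing slopes at $t$ in \eqref{eq:expectile} gives $c=1$. As $x\to t$ in $\A$, we obtain the contradiction
\[
0=\int_t^x\big(F_1(s)-F_2(s)\big)\dint s=\tfrac12\big(F_1'(t)-F_2'(t)+o(1)\big)(x-t)^2.\qedhere
\]
\end{proof}

\subsection{Order-sensitivity on line segments}

\subsubsection{The pair (mean, variance)}

Let $\A=\R\times(0,\infty)$ and $p(y)=(y,y^2)^\top$. A forecast $x\in\A$ corresponds to the moments $m=(x_1,x_2+x_1^2)^\top$, which range over the open convex set $\A'=\{m\colon m_2>m_1^2\}$. We write $\nabla\phi$ as a row vector and put $\phi_{ij}=\partial_i\partial_j\phi$.

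\begin{prop}\label{prop:mv}
Let $\F$ be a convex class of distributions on $\R$ with finite second moments that satisfies (F1), and let $T=(\textup{mean, variance})$ map $\F$ onto $\A$. Let the scoring function $S$ be jointly continuous, and twice continuously differentiable in $x$ for each $y$. Then $S$ is order-sensitive on line segments if and only if
\begin{equation}\label{eq:bregman}
S(x,y)=-\phi(m)+\nabla\phi(m)\big(m-p(y)\big)+a(y),
\end{equation}
where $a$ is $\F$-integrable and $\phi\in C^3(\A')$ is convex with
\begin{equation}\label{eq:conditions}
\phi_{12}=-2m_1\phi_{22},\qquad \phi_{11}\ge(m_2+3m_1^2)\,\phi_{22}\qquad\text{on }\A'.
\end{equation}
\end{prop}

The form \eqref{eq:bregman} goes back to \citet{Savage1971}; see also \citet{FrongilloKash2015}. We derive it in Step 1 to keep the proof self-contained.

\begin{proof}
\emph{Step 1: consistency implies \eqref{eq:bregman} with convex $\phi\in C^3$.}
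In this step, regard $S$ as a function of $(m,y)$. Let $\G$ be the class of finitely supported distributions. By (F1) and convexity, each $G\in\G$ is a weak limit of distributions $F_n\in\F$ supported in one compact set. If $\bar p(G)\in\A'$, joint continuity lets us pass to the limit in $\bar S(\bar p(F_n),F_n)\le\bar S(m,F_n)$. So $\bar S(\cdot,G)$ is minimal at $\bar p(G)$, and for $m\in\A'$
\begin{equation}\label{eq:foc}
\E_G\,\partial_iS(m,Y)=0\qquad\text{whenever }G\in\G\text{ and }\bar p(G)=m.
\end{equation}
Every point of $\A'$ is the moment vector of a two-point law. Lemma \ref{lem:linear} therefore applies on $\G$ with $W=m-\bar p$. Evaluated at point masses, it shows that $\partial_iS(m,y)$ is a polynomial in $y$ of degree at most two.

Let $P(m,y)=c_0(m)-c(m)p(y)$, with $c=(c_1,c_2)$, interpolate $S(m,\cdot)$ at $y=-1,0,1$. Its coefficients are $C^2$. The quadratics $\partial_iP(m,\cdot)$ and $\partial_iS(m,\cdot)$ agree at three points, so they coincide. Hence $S=P+a(y)$, and $a$ is $\F$-integrable. Put $\phi(m)=c(m)m-c_0(m)$. By \eqref{eq:foc}, $\partial_ic_0=(\partial_ic)m$, so $\nabla\phi=c$. This gives $\phi\in C^3$ and \eqref{eq:bregman}. Consistency now says that $\phi$ lies above its tangent planes, so $\phi$ is convex.

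\emph{Step 2: for such a score, order-sensitivity is equivalent to \eqref{eq:conditions}.}
Let $J=\left(\begin{smallmatrix}1&0\\2x_1&1\end{smallmatrix}\right)$ be the Jacobian of $x\mapsto m$. The matrix $H=J^\top\nabla^2\phi(m)J$ is positive semi-definite and depends only on $x$. Write $x-T(F)=(u,w)^\top$. Then $m-\bar p(F)=J\,(u,w-u^2)^\top$, so the gradient of $\bar S(\cdot,F)$ at $x$ is $H\,(u,w-u^2)^\top$. As $T$ is surjective, order-sensitivity on line segments means that, at every $x\in\A$,
\begin{equation}\label{eq:cubic}
(u,w)\,H\begin{pmatrix}u\\ w-u^2\end{pmatrix}\ge0\qquad\text{for all }u\in\R,\ w<x_2.
\end{equation}
For $w=0$ this reads $H_{11}u^2-H_{12}u^3\ge0$, which forces $H_{12}=0$. When $H_{12}=0$, the left-hand side of \eqref{eq:cubic} is $(H_{11}-wH_{22})u^2+H_{22}w^2$. Since $H_{22}\ge0$, condition \eqref{eq:cubic} is therefore equivalent to
\[
H_{12}=0,\qquad H_{11}\ge x_2H_{22}.
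\]
This is \eqref{eq:conditions}, because $H_{22}=\phi_{22}$, $H_{12}=\phi_{12}+2m_1\phi_{22}$ and $H_{11}=\phi_{11}-4m_1^2\phi_{22}+4m_1H_{12}$.
\end{proof}

\subsubsection{The pair (Value at Risk, Expected Shortfall)}

Let $\alpha\in(0,1)$. Here $T(F)=(t_1,t_2)$, where $t_1=\VaR_\alpha(F)$ is the $\alpha$-quantile and $t_2=\ES_\alpha(F)=t_1-\E_F(t_1-Y)^+/\alpha$. We use the convex function of \citet{RockafellarUryasev2002}, normalized to vanish at $t_1$:
\[
R(x_1)=t_2-x_1+\frac1\alpha\E_F(x_1-Y)^+=\frac1\alpha\int_{t_1}^{x_1}\big(F(s)-\alpha\big)\dint s.
\]
If the quantile is unique, then $R>0$ away from $t_1$.

\begin{prop}\label{prop:es}
Let the distributions in $\F$ have finite means and unique $\alpha$-quantiles. Let $\A\supseteq T(\F)$ be convex, with projection $\A_2$ onto the second coordinate. Consider a scoring function
\begin{align*}
S(x,y)={}&\big(\one\{y\le x_1\}-\alpha\big)g(x_1)-\one\{y\le x_1\}g(y)\\
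&+\phi'(x_2)\Big(x_2-x_1+\frac1\alpha(x_1-y)^+\Big)-\phi(x_2),
\end{align*}
where $g\colon\R\to\R$ is increasing and $\phi\colon\A_2\to\R$ is twice differentiable with $\phi',\phi''>0$. If
\begin{equation}\label{eq:es}
\phi'(b)+(b-b')\,\phi''(b)\ge0\qquad\text{for all }b,b'\in\A_2,
\end{equation}
then $S$ is strictly order-sensitive on line segments.
\end{prop}

\begin{proof}
We have $\bar S(x,F)=Q(x_1)+B(x_2)+\phi'(x_2)R(x_1)$, where
\[
Q(x_1)=\E_F\big(g(x_1)-g(Y)\big)^+-\alpha g(x_1),\qquad B(x_2)=\phi'(x_2)(x_2-t_2)-\phi(x_2).
\]
We show that all three terms increase along $x=t+sv$, for $s\ge0$ and $v\neq0$. For $b<b'$, the increment $Q(b')-Q(b)$ is $g(b')-g(b)$ times a number in $[F(b)-\alpha,\,F(b'-)-\alpha]$. So $Q$ increases away from $t_1$. Since $B'(x_2)=\phi''(x_2)(x_2-t_2)$, the function $B$ increases strictly away from $t_2$. The third term vanishes at $s=0$, and for $s>0$ it equals
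\[
\big(s\,\phi'(t_2+sv_2)\big)\cdot\frac{R(t_1+sv_1)}{s}.
\]
Both factors are non-negative. The first has derivative $\phi'(x_2)+(x_2-t_2)\phi''(x_2)$, so it increases by \eqref{eq:es}. The second increases because $R$ is convex and $R(t_1)=0$. Strictness comes from $B$ if $v_2\ne0$, and from the third term if $v_2=0$.
\end{proof}

\section{Equivariant functionals}\label{sec:equi}

The same tools give the two equivariance results singled out in the introduction of FZ, namely FZ 4.7 and, for positive variances, FZ 4.12. We do not revisit the translation invariant scores for $(\VaR_\alpha,\ES_\alpha)$ in FZ 4.10.

\subsection{Translation invariance}

Let $\A=\O=\R^k$, and write $F-z$ for the law of $Y-z$ when $Y\sim F$. As in the proof of FZ 4.7, the class $\F$ is taken to be closed under translations. We follow that proof, but need the multiplier at one point only.

\begin{prop}
Let $\F$ be convex. Let $V\colon\R^k\times\R^k\to\R^k$ be $\F$-integrable with $V(x-z,y-z)=V(x,y)$ for all $x,y,z$. Suppose that $\bar V(x,F)=0$ exactly when $x=T(F)$, and that $0\in\interior(\bar V(0,\F))$. Then $T(F-z)=T(F)-z$. If $S$ is consistent for $T$, with translation invariant score differences and differentiable expected scores, then the gradient of $\bar S(\cdot,F)$ is $h\bar V(\cdot,F)$ for one constant matrix $h$.
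\end{prop}

\begin{proof}
The first claim follows from $\bar V(T(F)-z,F-z)=\bar V(T(F),F)=0$. Lemma \ref{lem:linear} gives vectors $h_j$ with $\partial_j\bar S(0,\cdot)=h_j^\top\bar V(0,\cdot)$. Hence
\[
\partial_j\bar S(x,F)=\partial_j\bar S(0,F-x)=h_j^\top\bar V(0,F-x)=h_j^\top\bar V(x,F).\qedhere
\]
\end{proof}

\begin{rem}
FZ 4.9 asserts that (mean, variance) has no smooth strictly consistent score with translation invariant differences. As stated in the arXiv version, this is incorrect. On the class of all distributions with finite positive variance, the score $\log x_2+(y-x_1)^2/x_2$ of \citet{DawidSebastiani1999} is a counterexample. The formula for $\partial_2S$ in the proof of FZ 4.9 lacks the term $\phi_{12}\,(x_1-y)$. The classification in Section \ref{sec:os} is not affected.
\end{rem}

\subsection{Homogeneity}

In the setting of Proposition \ref{prop:mv}, let $S$ be strictly consistent. By Step 1 of its proof, $S$ has the form \eqref{eq:bregman}, now with strictly convex $\phi$. Let $b\in\R$, $c>0$ and $\Lambda=\operatorname{diag}(c,c^2)$. Since $p(cy)=\Lambda p(y)$, the function $S(\Lambda x,cy)-c^bS(x,y)$ again has the form \eqref{eq:bregman}, up to a function of $y$, with $\psi_c(m)=\phi(\Lambda m)-c^b\phi(m)$ in place of $\phi$. If it does not depend on $x$, the coefficients of $y$ and $y^2$ show that $\nabla\psi_c$ is constant. Conversely, for affine $\psi_c$ the terms in $m$ cancel. So the score differences are mixed positively homogeneous of degree $b$ if and only if $\nabla\phi(\Lambda m)\Lambda-c^b\nabla\phi(m)$ is constant in $m$ for every $c>0$. This is FZ 4.12 on $\R\times(0,\infty)$, obtained by the same comparison of coefficients as there.

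\end{document}
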